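# Privacy Preserving Off-Policy Evaluation with Optimal Error and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation is often run on trajectories that describe individual people. We determine how much accuracy differential privacy costs in this task under linear function approximation. Our algorithm releases an unbiased estimate of the least-squares temporal-difference solution. Its error is an explicit function of the singular values of the temporal-difference matrix, which need not be known in advance or be symmetric. We prove a lower bound for each such matrix, and it matches up to a constant factor when $\delta$ is polynomially small. The sample size that the algorithm requires is also optimal: with a constant factor fewer trajectories, every private estimate of the weights has infinite worst-case error.

## 1 Introduction

Before a new treatment or recommendation policy is deployed, its value is usually estimated from records collected under an older policy. Each record follows one person over time, so a published value function can expose the people who contributed to it.

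Balle et al. [2016] introduced differentially private policy evaluation in the on-policy setting. Xie, Thomas and Miklau [2019] treated the off-policy setting with GPOPE, a clipped and noisy version of GTD2. Their main guarantee (their Theorems 1 and 3) bounds the mean squared error due to $(\varepsilon,\delta)$-privacy by a term of order

$$\frac{n\,h^2\log(1/\delta)}{m^2\varepsilon^2\lambda^2}.\tag{1.1}$$

Here $m$ is the number of trajectories, $n$ the number of features, $h$ the clipping bound, and $\lambda$ the least eigenvalue of the primal-dual iteration matrix. The bound assumes that no gradient is ever clipped. We improve it in two ways.

First, we reduce the error. Let $A$ be the temporal-difference matrix of the data, let $a_1\ge a_2\ge\cdots$ be the singular values of $A^{-1}$, and let $k\approx\log(1/\delta)$. Our algorithm has mean squared error of order

$$\frac{h^2}{m^2\varepsilon^2}\Bigg[\Big(\sum_{j\le k}a_j\Big)^2+k\sum_{j>k}a_j^2\Bigg].\tag{1.2}$$

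When the $a_j$ decay quickly, both $n$ and $\log(1/\delta)$ disappear from the bound. We need the gradients to be bounded by $h$ only at the solution.

Second, we show that this is the optimal error for each matrix $A$, in the usual range of $\delta$. Our guarantee requires $m\gtrsim kL/(\varepsilon\,\sigma_{\min}(A))$, where $L$ bounds the contribution of one trajectory to $A$. We prove that this requirement is necessary.

Several later results bear on the problem. Private solvers for saddle-point problems [Boob and Guzmán, 2021; Bassily et al., 2023] have optimal worst-case guarantees, which retain the factor $\sqrt{n\log(1/\delta)}/(m\varepsilon)$. Qiao and Wang [2023] study private offline policy learning in tabular and linear MDPs. Liang et al. [2025] analyze noisy gradient descent for instrumental variable regression, whose equations resemble ours, and obtain bounds polynomial in the dimension.

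The closest work concerns regression and mean estimation.

- Brown et al. [2024] release the least-squares solution with Gaussian noise shaped by the private design matrix, and our algorithm follows their outline. They require leverage $O(\varepsilon^2/k^2)$, whereas our analogous requirement is $O(\varepsilon/k)$. Their assumptions are affine invariant and ours are not. Their analysis is specific to least squares, where $A$ is symmetric.
- Asi et al. [2025] certify local sensitivity for M-estimators and then add Gaussian noise. This costs a factor $k$ in variance even for one parameter.
- When $A$ is public, the problem resembles mean estimation over an ellipsoid. For that problem, the bounds of Nikolov and Tang [2023] on unbiased mechanisms place the bracket in (1.2) between $\sum_ja_j^2$ and $k\sum_ja_j^2$.

Sections 2 and 3 give background, and Section 4 describes the algorithm. Sections 5 and 6 analyze its privacy and utility. Section 7 gives the lower bounds, and Section 8 concludes. The proofs are in the appendix.

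## 2 Background: Off-Policy Evaluation

We observe trajectories of a Markov decision process (MDP) under a behavior policy $\pi_b$. We approximate the value function of a target policy $\pi$ by $\theta^\top\phi(\cdot)$, with features in $\mathbb R^n$ and discount $\gamma\in(0,1]$. For trajectory $i$, of length $\tau_i$, let $\phi_t$, $R_t$ and $\rho_t$ be the feature vector, the reward and the importance ratio $\pi/\pi_b$ at time $t$. Define

$$A_i=\frac1{\tau_i}\sum_{t=0}^{\tau_i-1}\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad b_i=\frac1{\tau_i}\sum_{t=0}^{\tau_i-1}\rho_t\phi_tR_t,\qquad g_i(\theta)=A_i\theta-b_i .$$

We call $g_i(\theta)$ the *residual* of trajectory $i$. We identify a data set $d$ with its list of $m$ pairs $(A_i,b_i)$, and write $A$ and $b$ for their averages.

The least-squares temporal-difference (LSTD) solution is $\theta_d=A^{-1}b$. It is also the fixed point of GTD2 when trajectories are resampled from $d$, as they are in GPOPE. The cost of privacy is the distance from the released vector to $\theta_d$. Corollary 1 accounts for sampling error.

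We measure error by $\|M(\theta-\theta_d)\|$ for a public matrix $M\neq0$ with $n$ columns. The choice $M=I$ gives the criterion of Xie et al. Weighted feature vectors as rows give the error in the value function. The mean initial feature vector as a single row gives the error in the value of the policy.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The letters $c$ and $C$ denote positive universal constants.

**Definition 1.** Let $B$ have singular values $a_1\ge a_2\ge\cdots$, extended by zeros. For an integer $k\geq1$, set

$$\Psi_k(B)=\sum_{j\le k}a_j+\Big(k\sum_{j>k}a_j^2\Big)^{1/2}.$$

Cauchy–Schwarz and the inequality $k\sum_{j>k}a_j^2\le ka_k\sum_{j>k}a_j\le\|B\|_*^2$ give

$$\Psi_k(B)\le\min\big\{2\|B\|_*,\ \sqrt{2k}\,\|B\|_F\big\}.\tag{2.1}$$

## 3 Background: Differential Privacy

Two data sets of size $m$ are *adjacent* if one is obtained from the other by replacing one whole trajectory.

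**Definition 2.** A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(d)\in O]\le e^\varepsilon\Pr[\mathcal M(d')\in O]+\delta$ for all adjacent $d,d'$ and all measurable $O$.

We use three standard facts [Dwork and Roth, 2014]. Post-processing preserves this inequality. For independent releases, the parameters add. For data sets that differ in at most $J$ entries, the inequality holds with parameters $(J\varepsilon,\ \delta e^{J\varepsilon}/\varepsilon)$; this is *group privacy*.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, and

$$k=\lceil\log(5/\delta)\rceil,\qquad T=2\lceil4k/\varepsilon\rceil+1.$$

Thus $k\ge3$ and $8k/\varepsilon\le T\le9k/\varepsilon$.

## 4 A Differentially Private Off-Policy Evaluation Algorithm

The algorithm computes a stable version of $\theta_d$, privately tests that it is stable, and adds noise once. This is the propose-test-release scheme of Dwork and Lei [2009]. The public inputs are $M$ and two bounds $L,h>0$. The *coverage* of a data set is

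$$\nu(d)=m\,\sigma_{\min}(A)/L .$$

**The stable solution.** Suppose that $\nu(d)\ge12T$ and that every $\|A_i\|_*\le L$. Then $m\ge12T$. Let $\operatorname{clip}_r$ be the projection onto the centered ball of radius $r$, and define

$$r_d(\theta)=\max\big\{2h,\ \text{the }(T+1)\text{-st largest of the }\|g_i(\theta)\|\big\},\qquad \Phi_d(\theta)=\sum_{i=1}^m\operatorname{clip}_{r_d(\theta)}\big(g_i(\theta)\big).$$

The radius moves with $\theta$, so at most $T$ residuals are ever clipped. Starting at $\theta_d$, iterate

$$\theta\leftarrow\theta-(mA)^{-1}\Phi_d(\theta),\tag{4.1}$$

and let $\vartheta_d$ be the first point, possibly $\theta_d$ itself, at which $\|\Phi_d\|\le h$.

**The test.** For an integer $0\le j\le T$, call $d$ *$j$-regular* if $\nu(d)\ge14T-2j$ and at most $j$ indices satisfy $\|g_i(\vartheta_d)\|>(1+j/T)h$. Let $\operatorname{score}(d)$ be the least such $j$, or $T$ if there is none. The use of a ladder of thresholds comes from Brown et al. [2023, 2024].

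**The noise.** Put $B=MA^{-1}$, and choose $\omega>0$ so that

$$S=\big(I+B^\top B/\omega^2\big)^{1/2}\quad\text{satisfies}\quad\operatorname{tr}(S-I)=k.\tag{4.2}$$

The trace decreases strictly from $\infty$ to $0$ as $\omega$ grows, so $\omega$ is unique. Let $P_A$ be the law of the vector $z$ drawn as follows:

$$t\sim\operatorname{Exp}(1),\qquad z\mid t\sim\mathcal N(0,\Sigma_t),\qquad\Sigma_t=kS^{-1}+t(I-S^{-1}).$$

In directions where $B$ is small, $z$ is nearly Gaussian with variance $k$. In directions where $B$ is large, it has smaller variance and exponential tails.

> **Algorithm 1: Stable Private Off-Policy Evaluation**
>
> **Input:** data set $d$; parameters $\varepsilon,\delta,L,h,M$.
>
> 1. Replace each pair with $\|A_i\|_*>L$ by $(0,0)$.
> 2. Compute $\vartheta_d$ if $\nu(d)\ge 12T$, and compute $\operatorname{score}(d)$.
> 3. Draw $Y\in\{0,\dots,T-1\}$ with $\Pr[Y=y]\propto\exp\big(-\frac\varepsilon4\big|y-\frac{T-1}2\big|\big)$.
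> 4. If $\operatorname{score}(d)>Y$, return $\bot$.
> 5. Draw $z\sim P_A$ and return $\hat\theta=\vartheta_d+\dfrac{72h}{m\varepsilon}A^{-1}z$.

By Lemma 1 below, each step of (4.1) divides $\|\Phi_d\|$ by at least three. The remaining work consists of standard matrix operations and one monotone scalar equation.

## 5 Privacy Analysis

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private, with no assumption on the data.*

The proof is in Appendix A, and we outline it here. Step 1 preserves adjacency, so we may assume that every $\|A_i\|_*\le L$. Two lemmas control the center $\vartheta_d$.

**Lemma 1.** *If $\nu(d)\ge12T$, then for all $\theta,\theta'$,*
$$\|\Phi_d(\theta)-\Phi_d(\theta')-mA(\theta-\theta')\|\le\tfrac13\|mA(\theta-\theta')\|.$$
*In particular, each step of (4.1) divides $\|\Phi_d\|$ by at least three.*

**Lemma 2.** *Let $d$ be $j$-regular with $j\le T-1$. Let $d'$ be adjacent to $d$, with matrix $A'$. Then $d'$ is $(j+1)$-regular and $\|mA'(\vartheta_d-\vartheta_{d'})\|\le9h$.*

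Replacing a trajectory changes both the center and the shape of the noise. The next two lemmas show that both changes are hidden.

**Lemma 3.** *If $z\sim P_A$ and $\|v\|\le\alpha\le1$, then for every measurable $O$,*
$$\Pr[z+v\in O]\le e^{4\alpha}\Pr[z\in O]+e^{-k}.$$

**Lemma 4.** *Suppose that for all $u\in[0,1]$, the matrix $A(u)=A+u(A'-A)$ is invertible and $\|(A'-A)A(u)^{-1}\|_F\le\varepsilon/(48k)$. If $z\sim P_A$ and $z'\sim P_{A'}$, then for every measurable $O$,*
$$\Pr[A^{-1}z\in O]\le e^{\varepsilon/4}\Pr[A'^{-1}z'\in O]+2e^{-k}.$$

If $A$ were public, one could add Laplace noise of unequal scales along the leading singular vectors of $B$, as in Muthukrishnan and Kalyani [2023]. Here those vectors are private, and they can change abruptly when singular values are close. The law $P_A$ depends smoothly on $A$, so Lemma 4 needs no spectral gap. The proof of Lemma 3 is modeled on the heat-equation gradient estimate of Li and Yau [1986].

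## 6 Utility Analysis

**Assumption 1.** The data set satisfies $\|A_i\|_*\le L$ and $\|g_i(\theta_d)\|\le h$ for all $i$.

**Remark 1.** The first condition holds with $L=(1+\gamma)\max\rho_t\cdot\max\|\phi\|^2$. The primal-dual gradient that GPOPE computes from trajectory $i$ equals $(0,g_i(\theta_d))$ at its fixed point. The second condition therefore says that GPOPE does not clip at that one point. We assume no bound on $\theta_d$ or on the rewards.

**Theorem 2.** *Suppose that Assumption 1 holds and $\nu(d)\ge126k/\varepsilon$. Then Algorithm 1 never returns $\bot$, its output satisfies $\mathbf E\hat\theta=\theta_d$, and*

$$\Big(\mathbf E\|M(\hat\theta-\theta_d)\|^2\Big)^{1/2}\le\frac{144\,h}{m\varepsilon}\,\Psi_k(MA^{-1}).$$

To compare with (1.1), take $M=I$ and $s=\sigma_{\min}(A)$. Xie et al. bound $\lambda$ from below by $\frac89\mu$, where $\mu=\lambda_{\min}(A^\top\Gamma^{-1}A)$ and $\Gamma$ is the second-moment matrix of the features. Let $\kappa=\|\Gamma^{-1/2}A\Gamma^{-1/2}\|$, whose population value is at most $2$ under stationary on-policy sampling. Multiplying the inequalities $\mu\le\kappa^2\lambda_{\min}(\Gamma)$ and $\mu\le s^2/\lambda_{\min}(\Gamma)$ gives $\mu\le\kappa s$.

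Their factor $nk/\mu^2$ is therefore at least $nk/(\kappa s)^2$. Theorem 2 replaces it by $\Psi_k(A^{-1})^2$, which is at most $2n\min\{n,k\}/s^2$ and can be far smaller. For example, if $A$ has singular values $s,4s,9s,\dots$, then $\Psi_k(A^{-1})^2\le16/s^2$ for every $n$ and $\delta$. Likewise, a scalar policy value $x^\top\theta_d$ is released with error $O\big(h\|A^{-\top}x\|/(m\varepsilon)\big)$.

Because the output is unbiased, the privacy cost adds to the squared sampling error of non-private LSTD.

**Corollary 1.** *Let the trajectories be i.i.d. Put $\bar A=\mathbf EA_i$, $s=\sigma_{\min}(\bar A)>0$ and $\theta^*=\bar A^{-1}\mathbf Eb_i$. Suppose that $\|A_i\|_*\le L$ and $\|g_i(\theta^*)\|\le h/2$ almost surely. Let $\beta\in(0,1)$ and $m\ge C(L/s)^2\log(2/\beta)+CkL/(s\varepsilon)$. Then, with probability at least $1-\beta$ over $d$,*

$$\mathbf E\big[\|M(\hat\theta-\theta^*)\|^2\,\big|\,d\big]\le\|M(\theta_d-\theta^*)\|^2+\Big(\frac{288\,h}{m\varepsilon}\Psi_k(M\bar A^{-1})\Big)^2 .$$

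By (2.1), the error stays bounded as $\delta\to0$. The familiar device of rounding and mixing with a uniform output then gives pure privacy.

**Corollary 2.** *Let $0<\alpha\le R/2$. There is a $(2\varepsilon,0)$-private estimator of $\theta_d$ with root mean squared error at most $288h\|A^{-1}\|_*/(m\varepsilon)+3\alpha$ on every data set that satisfies Assumption 1, $\|\theta_d\|\le R$, and $\nu(d)\ge C\big(n\log(3R/\alpha)+\log(1/\varepsilon)\big)/\varepsilon$.*

## 7 Lower Bounds

For an invertible matrix $A$, let $\mathcal D(A)$ be the class of data sets of size $m$ that have average matrix $A$ and satisfy Assumption 1. They all have coverage $\nu=m\sigma_{\min}(A)/L$. Define

$$\mathfrak R(A,M)=\inf_{\mathcal M}\ \sup_{d\in\mathcal D(A)}\big(\mathbf E\|\mathcal M(d)-M\theta_d\|^2\big)^{1/2}.$$

The infimum is over all $(\varepsilon,\delta)$-private mechanisms, including biased ones and ones designed for this particular $A$. Appendix C shows that our hard data sets consist of trajectories of a finite MDP.

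In this section we assume that $\delta\le10^{-5}\varepsilon^2$, $m\ge4$ and $\|A\|_*\le L/4$. The first result shows that the coverage requirement is necessary.

**Theorem 3.** *If $\nu\le k/(4\varepsilon)$, then $\mathfrak R(A,I)=\infty$.*

The second result concerns the error itself.

**Theorem 4.** *Suppose that $m\varepsilon\ge\max\{4n,e^{13}\}$. Let $a_1\geq a_2\geq\cdots$ be the singular values of $MA^{-1}$, and let $\ell=\min\{k,\lfloor\log(m\varepsilon)\rfloor\}$. Then*

$$\mathfrak R(A,M)\ge\frac{c\,h}{m\varepsilon}\Bigg[\sum_{j\le\ell}a_j+\max_{j\le k}ja_j+\Big(k\sum_{j>k}a_j^2\Big)^{1/2}\Bigg].$$

Since $L\ge n\sigma_{\min}(A)$, we have $m\ge n\nu$. The hypothesis of Theorem 4 therefore holds whenever $\nu\ge Ck/\varepsilon$. Also,

$$\sum_{\ell<j\le k}a_j\le\Big(\max_{j\le k}ja_j\Big)\log_+\frac{\min\{k,n\}}{\ell},$$

where $\log_+=\max\{\log,0\}$. Combining these facts with Theorem 2 gives the following.

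**Corollary 3.** *If $\nu\ge Ck/\varepsilon$, then*

$$\frac{c}{1+\log_+(\min\{k,n\}/\ell)}\cdot\frac{h\,\Psi_k(MA^{-1})}{m\varepsilon}\ \le\ \mathfrak R(A,M)\ \le\ 144\,\frac{h\,\Psi_k(MA^{-1})}{m\varepsilon}.$$

*In particular, if $\delta\ge(m\varepsilon)^{-K}$, the two sides agree up to a factor that depends only on $K$.*

For $A=sI$ and $M=I$, the bracket in Theorem 4 is at least $\sqrt{n\min\{n,k\}}/s$. The worst-case form of Theorem 2 is thus tight up to a constant however small $\delta$ is.

## 8 Discussion and Conclusion

Privately estimating the LSTD weights has a threshold at coverage of order $\log(1/\delta)/\varepsilon$. Below it, the worst-case error is infinite. Above it, for polynomially small $\delta$, the optimal error is of order $h\Psi_k(A^{-1})/(m\varepsilon)$. A single algorithm attains this error for all $A$, without a private estimate of $A$.

Three limitations remain. When $\delta$ is smaller than every inverse polynomial, our bounds for an individual matrix may differ by a factor $O(\log\log(1/\delta))$. Our lower bounds concern the empirical solution, and we do not claim that the condition $m\gtrsim(L/s)^2$ in Corollary 1 is sharp. Finally, the algorithm takes $L$ and $h$ as inputs, and it would be useful to adapt to them.

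# Appendix

## A Proofs in Privacy Analysis

### A.1 Proof of Lemma 1

Write $\Phi_d(\theta)=m(A\theta-b)-\sum_iE_i(\theta)$, where $E_i(\theta)=g_i(\theta)-\operatorname{clip}_{r_d(\theta)}(g_i(\theta))$.

The map $(x,r)\mapsto x-\operatorname{clip}_r(x)$ is 1-Lipschitz in each argument. Each $g_i$ is $L$-Lipschitz. So is $r_d$, since order statistics of $L$-Lipschitz functions are $L$-Lipschitz. Hence each $E_i$ is $2L$-Lipschitz.

At any point, at most $T$ of the $E_i$ are nonzero. Therefore

$$\Big\|\sum_i\big(E_i(\theta)-E_i(\theta')\big)\Big\|\le4TL\|\theta-\theta'\|\le\frac{4T}{\nu(d)}\|mA(\theta-\theta')\|\le\tfrac13\|mA(\theta-\theta')\|.$$

If $\theta'$ is the successor of $\theta$ in (4.1), then $mA(\theta-\theta')=\Phi_d(\theta)$. The inequality of the lemma then reads $\|\Phi_d(\theta')\|\le\|\Phi_d(\theta)\|/3$. ∎

### A.2 Proof of Lemma 2

Since $\|A-A'\|\le2L/m$, we have $\nu(d')\ge14T-2(j+1)\ge12T$. Thus $\vartheta_{d'}$ is defined.

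At the point $\vartheta_d$, at most $j+1\le T$ residuals of either data set have norm above $2h$. Hence $r_d(\vartheta_d)=r_{d'}(\vartheta_d)=2h$. The sums $\Phi_d(\vartheta_d)$ and $\Phi_{d'}(\vartheta_d)$ then differ in one term, by at most $4h$. It follows that

$$\|\Phi_{d'}(\vartheta_d)-\Phi_{d'}(\vartheta_{d'})\|\le(h+4h)+h=6h.$$

Lemma 1, applied to $d'$, gives $\|mA'(\vartheta_d-\vartheta_{d'})\|\le9h$.

Passing from $\vartheta_d$ to $\vartheta_{d'}$ therefore moves each residual by at most $9h/\nu(d')\le h/T$. So at most $j$ of the shared trajectories, together with the replaced one, have residual norm above $(1+(j+1)/T)h$ at $\vartheta_{d'}$. ∎

### A.3 Proof of Lemma 3

Let $D=I-S^{-1}$, so that $0\preceq D\preceq I$ and $v=Dv+S^{-1}v$. We treat the two parts of the shift separately.

*The shift $Dv$.* Let $\varphi_t$ be the density of $\mathcal N(0,\Sigma_t)$. The density of $z$ is $p=\int_0^\infty e^{-t}\varphi_t\,dt$. Since $\Sigma_t\succeq kS^{-1}\succ0$, the function $\varphi_t$ and its first derivatives are uniformly bounded. This justifies the operations below.

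By (4.2), $\operatorname{tr}(D\Sigma_t^{-1})\le\operatorname{tr}(DS)/k=1$. Differentiating the Gaussian density gives

$$2\,\partial_t\log\varphi_t=\|D^{1/2}\nabla\log\varphi_t\|^2-\operatorname{tr}(D\Sigma_t^{-1}).$$

Multiply by $e^{-t}\varphi_t$ and integrate by parts in $t$:

$$\int_0^\infty e^{-t}\varphi_t\,\|D^{1/2}\nabla\log\varphi_t\|^2\,dt\le\int_0^\infty e^{-t}(2\partial_t\varphi_t+\varphi_t)\,dt=3p-2\varphi_0\le3p .$$

The vector $\nabla\log p$ is the average of $\nabla\log\varphi_t$ under the probability density $t\mapsto e^{-t}\varphi_t/p$. By Jensen's inequality, $\|D^{1/2}\nabla\log p\|\le\sqrt3$ everywhere. Hence $|\log p(x-Dv)-\log p(x)|\le\sqrt3\|D^{1/2}v\|\le2\alpha$, and

$$\Pr[z+Dv\in O]\le e^{2\alpha}\Pr[z\in O].$$

*The shift $S^{-1}v$.* Given $t$, the vectors $z+v$ and $z+Dv$ are Gaussian with covariance $\Sigma_t$. The squared Mahalanobis distance between their means is

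$$\eta^2=v^\top S^{-1}\Sigma_t^{-1}S^{-1}v\le v^\top S^{-1}v/k\le\alpha^2/k.$$

Under the first law, the log-likelihood ratio is distributed as $\mathcal N(\eta^2/2,\eta^2)$. It exceeds $\eta^2/2+\sqrt{2k}\,\eta$ with probability at most $e^{-k}$, and this level is at most $2\alpha$. Averaging over $t$ gives

$$\Pr[z+v\in O]\le e^{2\alpha}\Pr[z+Dv\in O]+e^{-k}.$$

Combining the two bounds proves the lemma. ∎

### A.4 Proof of Lemma 4

Use the same $t$ for both laws. The event $t>k$ has probability $e^{-k}$, so it suffices to prove the inequality for each fixed $t\le k$ with additive term $e^{-k}$.

Let $S$, $\omega$ and $\Sigma=(k-t)S^{-1}+tI$ be computed from $A(u)$. They are smooth in $u$ by the implicit function theorem. We must compare the endpoints of the path $\mathcal N(0,K(u))$, where $K(u)=A(u)^{-1}\Sigma A(u)^{-\top}$.

A dot denotes $d/du$. Put $f=\varepsilon/(48k)$, $F=(A'-A)A(u)^{-1}$ and $w=\dot\omega/\omega$. Then $\|F\|_F\le f$, $\dot B=-BF$, and

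$$H:=A(u)\,\dot K\,A(u)^\top=\dot\Sigma-F\Sigma-\Sigma F^\top.$$

*Step 1: the derivative of $S$.* Let $N=S^2-I=B^\top B/\omega^2$. Then

$$S\dot S+\dot SS=-F^\top N-NF-2wN.$$

Fix $u$. Express all matrices in an orthonormal eigenbasis of $S$ at that value of $u$, with eigenvalues $S_i\ge1$, and write $N_i=S_i^2-1$. We obtain

$$\dot S_{ij}=-\frac{N_iF_{ij}+N_jF_{ji}}{S_i+S_j}-\mathbf 1_{i=j}\frac{wN_i}{S_i}.$$

By (4.2), $\operatorname{tr}\dot S=0$, which says that $\sum_i(N_i/S_i)(F_{ii}+w)=0$. The weights $N_i/S_i$ are nonnegative and not all zero. Hence $|w|\le f$.

*Step 2: the derivative of $K$.* Substituting $\dot\Sigma=-(k-t)S^{-1}\dot SS^{-1}$ gives

$$H_{ij}=-\big((k-t)c_{ij}+t\big)(F_{ij}+F_{ji})+\mathbf 1_{i=j}(k-t)\frac{wN_i}{S_i^3},$$

where

$$c_{ij}=\frac1{S_j}-\frac{N_i}{S_iS_j(S_i+S_j)}=\frac{1+S_iS_j}{S_iS_j(S_i+S_j)}\le\frac2{S_i+S_j}\le\frac1{\sqrt{S_iS_j}}.$$

Since $\Sigma_{ii}=(k-t)/S_i+t$, Cauchy–Schwarz gives $0\le(k-t)c_{ij}+t\le\sqrt{\Sigma_{ii}\Sigma_{jj}}$.

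Thus $G=\Sigma^{-1/2}H\Sigma^{-1/2}$ is a sum of two matrices. The first has Frobenius norm at most $2f$. The second is diagonal, with entries of absolute value at most

$$f(1-S_i^{-2})\le f\min\{1,2(S_i-1)\}.$$

Using $\sum_i(S_i-1)=k\ge3$, we conclude that

$$\|G\|\le3f,\qquad\|G\|_F\le(2+\sqrt{2k})f\le3\sqrt k\,f.$$

*Step 3: integration along the path.* Under $\mathcal N(0,K(u))$, the $u$-derivative of the log density is distributed as $X=\frac12(\xi^\top G\xi-\operatorname{tr}G)$, where $\xi$ is standard Gaussian.

Let $\lambda=1/(6f)=8k/\varepsilon$, and let $G_i$ be the eigenvalues of $G$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$,

$$\log\mathbf Ee^{\lambda X}=\frac12\sum_i\big(-\log(1-\lambda G_i)-\lambda G_i\big)\le\frac{\lambda^2\|G\|_F^2}2\le\frac k8 .$$

Consequently $\mathbf E(X-\varepsilon/4)_+\le\lambda^{-1}e^{k/8-2k}\le(\varepsilon/4)e^{-k}$.

Let $q(u)$ be the probability of $O$ under $\mathcal N(0,K(u))$. Then $\dot q=\mathbf E[X\mathbf 1_O]\le(\varepsilon/4)(q+e^{-k})$. Integrating gives

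$$q(1)\le e^{\varepsilon/4}q(0)+(e^{\varepsilon/4}-1)e^{-k}\le e^{\varepsilon/4}q(0)+e^{-k}.$$

The hypothesis is symmetric in $A$ and $A'$, so the same bound holds with the endpoints exchanged. ∎

### A.5 Proof of Theorem 1

Fix adjacent $d$ and $d'$. By Lemma 2, their scores differ by at most one.

Consecutive values of $Y$ have probability ratio at most $e^{\varepsilon/4}$, and each endpoint of its range has probability at most $e^{-k}$. Hence $Y-\operatorname{score}(d)$ is $(\varepsilon/4,e^{-k})$-private.

If one score equals $T$, that run returns $\bot$ surely. The other run returns $\bot$ with probability at least $1-e^{-k}$, so the privacy inequality holds.

Otherwise both scores are at most $T-1$. On the segment from $A$ to $A'$, we have $m\sigma_{\min}(A(u))/L\ge\nu(d)-2\ge12T$. Since $\|A'-A\|_F\le2L/m$,

$$\|(A'-A)A(u)^{-1}\|_F\le\frac1{6T}\le\frac\varepsilon{48k}.$$

Put $\sigma=72h/(m\varepsilon)$ and $v=A'(\vartheta_d-\vartheta_{d'})/\sigma$. Lemma 2 gives $\|v\|\le\varepsilon/8$. By Lemma 4 and then Lemma 3,

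$$\begin{aligned}\Pr[\vartheta_d+\sigma A^{-1}z\in O]&\le e^{\varepsilon/4}\Pr[\vartheta_{d'}+\sigma A'^{-1}(z'+v)\in O]+2e^{-k}\\&\le e^{3\varepsilon/4}\Pr[\vartheta_{d'}+\sigma A'^{-1}z'\in O]+4e^{-k}.\end{aligned}$$

The output is a function of this vector and the independent variable $Y-\operatorname{score}(d)$. Composition gives the parameters $(\varepsilon,5e^{-k})$, and $5e^{-k}\le\delta$. ∎

## B Proofs in Utility Analysis

### B.1 Proof of Theorem 2

We have $\nu(d)\ge14T$. No residual is clipped at $\theta_d$, so $\Phi_d(\theta_d)=0$ and $\vartheta_d=\theta_d$. The score is zero and the test always passes. Unbiasedness follows from $\mathbf Ez=0$.

The covariance of $z$ is $kS^{-1}+I-S^{-1}$. This is at most $2kS^{-1}$, because $S-I\preceq kI$. Since $B^\top B=\omega^2(S^2-I)$,

$$\mathbf E\|Bz\|^2\le2k\omega^2\operatorname{tr}(S-S^{-1})\le4k\omega^2\operatorname{tr}(S-I)=4(k\omega)^2.$$

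It remains to show that $k\omega\le\Psi_k(B)$. Let $x=\sum_{j\le k}a_j$ and $y=(k\sum_{j>k}a_j^2)^{1/2}$. Applying $\sqrt{1+a^2}-1\le\min\{a,a^2/2\}$ in (4.2) gives

$$1\le\frac{x}{k\omega}+\frac12\Big(\frac{y}{k\omega}\Big)^2.$$

If $k\omega>x+y$, the right side is at most $(x+y)/(k\omega)<1$, a contradiction. Finally, $M(\hat\theta-\theta_d)=\frac{72h}{m\varepsilon}Bz$, which gives the stated bound. ∎

### B.2 Proof of Corollary 1

Consider an average of $m$ i.i.d. centered vectors of norm at most $a$. By McDiarmid's inequality, its norm is at most $a(1+\sqrt{2\log(2/\beta)})/\sqrt m$ with probability at least $1-\beta/2$. Apply this to $A_i-\bar A$ and to $g_i(\theta^*)$. With probability at least $1-\beta$,

$$\|A-\bar A\|_F\le s/2,\qquad\|A\theta^*-b\|\le hs/(4L).$$

On this event, $\sigma_{\min}(A)\ge s/2$ and $\|\theta_d-\theta^*\|\le h/(2L)$, so the hypotheses of Theorem 2 hold. Also $\|\bar AA^{-1}\|\le2$, so each singular value of $MA^{-1}$ is at most twice the corresponding one of $M\bar A^{-1}$. The cross term in the squared error vanishes by unbiasedness. ∎

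### B.3 Proof of Corollary 2

Let $\mathcal V$ be an $\alpha$-net of the centered ball of radius $R$, with $|\mathcal V|\le(3R/\alpha)^n$. Put $\beta=\alpha^2/R^2$ and $\delta=\varepsilon\beta/|\mathcal V|$.

Run Algorithm 1 with $M=I$, reading $\bot$ as $0$. Project the result onto the ball and round it to $\mathcal V$. With probability $\beta$, replace it by a uniform element of $\mathcal V$.

Every output has probability at least $\delta/\varepsilon$. The ratio of its probabilities on adjacent data sets is therefore at most $e^\varepsilon+\varepsilon\le e^{2\varepsilon}$. Projection does not increase the root mean squared error, rounding adds at most $\alpha$, and replacement adds at most $2R\sqrt\beta=2\alpha$. Now apply Theorem 2 and (2.1). ∎

## C Proofs of the Lower Bounds

The assumption $\delta\le10^{-5}\varepsilon^2$ gives $k\ge13$ and $\delta/\varepsilon\le\sqrt{10^{-5}\delta}\le e^{-k/2}$. Group privacy at distance $J$ therefore holds with parameters

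$$\big(J\varepsilon,\ e^{J\varepsilon-k/2}\big).\tag{C.1}$$

**Realization by trajectories.** Fix an $n\times n$ matrix $W$, and consider a chain with states $0,\dots,2n$, the last being terminal. In the other even states, the only action is to advance. In odd states, $\pi_b$ advances or stops with equal probability, and $\pi$ always stops. Along the full path, $\rho_t=1$ for even $t$ and $\rho_t=0$ for odd $t$.

For $1\le j\le n$, set

$$\phi(2j-2)=e_j,\qquad \phi(2j-1)=(e_j-2nW^\top e_j)/\gamma.$$

The full path has $A_i=W$ and $b_i=\frac1{2n}\sum_jR_{2j-2}e_j$, and $b_i$ takes every value as the rewards vary.

Each proof below uses at most two matrices $W$. A union of two such chains, with reward laws of full support, therefore contains all the required trajectories. In particular, the lower bounds also apply to mechanisms that read raw trajectories.

### C.1 Proof of Theorem 3

The argument is the packing argument for unbounded means [Karwa and Vadhan, 2018], applied in the weakest direction of $A$.

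Let $s=\sigma_{\min}(A)$, with unit singular vectors satisfying $Ay=sx$ and $A^\top x=sy$. Let $J=\lceil\nu\rceil$, so that $J\le m/4+1\le m/2$. Set

$$A_i=\frac{ms}Jxy^\top\quad(i\le J),\qquad A_i=\frac m{m-J}(A-sxy^\top)\quad(i>J).$$

These matrices average to $A$ and have nuclear norm at most $L$.

For $\lambda\ge0$, let $d_\lambda$ have $b_i=\lambda A_iy$. Its solution is $\lambda y$ and all its residuals vanish there, so $d_\lambda\in\mathcal D(A)$. It differs from $d_0$ only in the first $J$ entries. By (C.1),

$$\Pr[\|\mathcal M(d_\lambda)\|\ge\lambda/2]\le e^{J\varepsilon}\Pr[\|\mathcal M(d_0)\|\ge\lambda/2]+e^{J\varepsilon-k/2}.$$

If the worst-case error were finite, the left side would tend to $1$ as $\lambda\to\infty$. The right side tends to $e^{J\varepsilon-k/2}\le e^{1-k/4}<1$, a contradiction. ∎

### C.2 Proof of Theorem 4

Write $MA^{-1}=\sum_{j\le n_0}a_jx_jy_j^\top$ for a singular value decomposition, where $n_0\le n$ is the rank. Given vectors $v_1,\dots,v_m$ in the unit ball of $\mathbb R^{n_0}$, take $A_i=A$ and $b_i=\frac h2\sum_jv_{ij}y_j$. The residuals at the solution are $b-b_i$, so this data set lies in $\mathcal D(A)$. With $V=\sum_iv_i$,

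$$M\theta_d=\frac h{2m}\sum_ja_jV_jx_j .$$

Suppose that a private mechanism has worst-case error $\mathfrak r<\infty$. Rescaling its coordinates along the $x_j$ gives a private estimator $\hat V$ such that, on every input,

$$\mathbf E\|a\circ(\hat V-V)\|^2\le\mathcal E^2,\qquad\mathcal E=2m\mathfrak r/h.\tag{C.2}$$

Here $\circ$ is the entrywise product. It suffices to bound each of the three terms in the theorem by $C\varepsilon\mathcal E$.

The first lemma handles the leading singular values. It averages the error over random counts, as in the reduction to data-independent noise of Bhaskara et al. [2012].

**Lemma 5.** *We have $\sum_{j\le\ell}a_j\le C\varepsilon\mathcal E$.*

*Proof.* Note that $\ell\ge13$. Define

$$r=\min\{n_0,\lfloor\ell/13\rfloor\},\qquad\mathcal Y=\{0,\dots,60\}^r,\qquad U=|\mathcal Y|\le e^{\ell/3},\qquad J=\lceil1/\varepsilon\rceil.$$

Then $J\varepsilon\le2$, $JU^2\le m$ and $e^{2-k/2}\le1/U$. Put $H=\sum_{j\le r}a_j$ and $u_j=\sqrt{a_j/H}$ for $j\le r$.

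For each $y\in\mathcal Y$, reserve $JU$ positions, and draw an independent uniform count $c_y\in\{0,\dots,U-1\}$. Fill the first $Jc_y$ of these positions with the vector $(u_jy_j/60)_{j\le r}$, extended by zeros. This vector has norm at most one. All other positions hold zero.

With $X=\sum_yc_yy\in\mathbb Z^r$, we have $V_j=Ju_jX_j/60$. Let $\hat X_j$ be the integer nearest to $60\hat V_j/(Ju_j)$. Let $q$ be the probability mass function of $\hat X-X$, and let $\sigma_j^2=\mathbf E(\hat X_j-X_j)^2$. Rounding at most doubles the error, so (C.2) gives

$$\frac1H\sum_{j\le r}a_j^3\sigma_j^2\le(120\,\varepsilon\mathcal E)^2.\tag{C.3}$$

Increasing $c_y$ by one changes its law by $1/U$ in total variation. It also changes $J$ records and adds $y$ to $X$. By (C.1), for every $O\subseteq\mathbb Z^r$,

$$q(O)\le e^2q(O+y)+2/U.$$

Equivalently, $\sum_x(q(x-y)-e^2q(x))_+\le2/U$. Summing over $y$ yields

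$$\sum_x\max_{y\in\mathcal Y}q(x-y)\le e^2+2<10.\tag{C.4}$$

We now bound the same sum from below. The function $\max_yq(\cdot-y)$ is obtained from $q$ by applying the operation $f\mapsto\max\{f,f(\cdot-e_j)\}$ sixty times for each $j$. For a summable $f\ge q$, one application adds mass $\sum_x(f(x-e_j)-f(x))_+$.

On each line parallel to $e_j$, the added mass is at least the maximum of $f$ on that line, because $f$ tends to zero along it. The total added mass is therefore at least

$$\max_{i\in\mathbb Z}\Pr[\hat X_j-X_j=i]\ge\frac3{4(4\sigma_j+1)}.$$

The last step is Chebyshev's inequality on $[-2\sigma_j,2\sigma_j]$, an interval with at most $4\sigma_j+1$ integers.

Since $q$ has mass one, (C.4) implies $\sum_j(4\sigma_j+1)^{-1}\le1/5$. Thus every $\sigma_j\ge1$, and so $\sum_j\sigma_j^{-1}\le1$. Hölder's inequality gives

$$H\le\Big(\sum_{j\le r}a_j^3\sigma_j^2\Big)^{1/3}\Big(\sum_{j\le r}\sigma_j^{-1}\Big)^{2/3}\le\Big(\sum_{j\le r}a_j^3\sigma_j^2\Big)^{1/3}.$$

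With (C.3), this gives $H\le120\varepsilon\mathcal E$. Finally, $\sum_{j\le\ell}a_j\le26H$ because the $a_j$ are nonincreasing. ∎

The second lemma is a fingerprinting argument [Bun et al., 2014; Dwork et al., 2015]. Records are repeated to capture the dependence on $\delta$, following Steinke and Ullman [2016].

**Lemma 6.** *There is a universal constant $C_1\ge2$ such that, for all real $p$ with $1\le p\le\min\{k/8,n\}$ and all $u\in\mathbb R^{n_0}$ with $\|u\|\le1$,*

$$\sqrt p\,\langle a,u\rangle\le C_1\big(\varepsilon\mathcal E+p\|a\circ u\|\big).$$

*Proof.* Let $J=\lceil p/\varepsilon\rceil$ and $N=\lceil n/p\rceil$. Then $J\varepsilon\le2p$ and $JN\le4n/\varepsilon\le m$.

Draw independent uniform sign vectors $z_1,\dots,z_N\in\{\pm1\}^{n_0}$. The input consists of $J$ copies of each $u\circ z_i$, padded with zeros. Let $\iota$ be an independent uniform index in $\{1,\dots,N\}$. Put

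$$\xi=a\circ(\hat V-V),\qquad f=a\circ\Big(\hat V-J\sum_{i\ne\iota}u\circ z_i\Big)=\xi+J\,a\circ u\circ z_\iota .$$

Each of the following three inequalities fails with probability at most $1/4$.

1. $\|\xi\|\le2\mathcal E$. This follows from (C.2) and Markov's inequality.

2. $\langle f,z_\iota\rangle\le3\sqrt p\,\|f\|$. If the copies of $u\circ z_\iota$ are replaced by zeros, the first expression for $f$ becomes independent of $z_\iota$. Hoeffding's inequality then bounds the failure probability by $e^{-9p/2}$. By (C.1), on the original input it is at most $e^{-5p/2}+e^{2p-k/2}\le e^{-5/2}+e^{-k/4}<1/4$.

3. $|\langle\xi,z_\iota\rangle|\le\sqrt{8C_0p}\,\|\xi\|$, for a universal constant $C_0$. The sign matrix $Z$ with rows $z_i$ satisfies $\mathbf E\|Z\|^2\le C_0(N+n)$ [Vershynin, 2018, Theorem 4.4.5]. Since $\iota$ is independent of $(Z,\xi)$, we get $\mathbf E[\langle\xi,z_\iota\rangle^2/\|\xi\|^2]\le\mathbf E\|Z\|^2/N\le2C_0p$, reading $0/0$ as $0$. Markov's inequality gives the claim.

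On an outcome where all three hold,

$$J\langle a,u\rangle=\langle f,z_\iota\rangle-\langle\xi,z_\iota\rangle\le3\sqrt p\,\big(2\mathcal E+J\|a\circ u\|\big)+2\sqrt{8C_0p}\,\mathcal E.$$

Multiply by $\sqrt p/J$ and use $p/J\le\varepsilon$. ∎

We can now bound the three terms of Theorem 4. Lemma 5 bounds the first, and in particular gives $a_1\le C\varepsilon\mathcal E$.

For the second term, fix $j\le\min\{k,n_0\}$. If $j\le4C_1^2$, the bound on $a_1$ suffices. Otherwise apply Lemma 6 with $p=j/(4C_1^2)$, with $u_i=a_j/(a_i\sqrt j)$ for $i\le j$, and with $u_i=0$ for $i>j$. Then $\|u\|\le1$, $\langle a,u\rangle=\sqrt j\,a_j$ and $\|a\circ u\|=a_j$. The lemma gives

$$\frac{ja_j}{2C_1}\le C_1\varepsilon\mathcal E+\frac{ja_j}{4C_1},$$

so $ja_j\le4C_1^2\varepsilon\mathcal E$.

The third term vanishes unless $n_0>k$. In that case take $p=k/8$, and let $u$ be the unit vector proportional to $(a_j\mathbf 1_{j>k})_j$. Then $\|a\circ u\|\le a_k$, and Lemma 6 gives

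$$\Big(\frac k8\sum_{j>k}a_j^2\Big)^{1/2}\le C_1\Big(\varepsilon\mathcal E+\frac{ka_k}8\Big)\le C\varepsilon\mathcal E,$$

where the last step uses the bound on the second term. Substituting $\mathcal E=2m\mathfrak r/h$ completes the proof. ∎
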